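\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\gn}[1]{\|#1\|_{\mathrm g}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\sX}{\mathsf X}

\begin{document}

\title{A strong converse and an uncomputability theorem for quantum-feedback-assisted communication over channels with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical communication over a finite-dimensional quantum channel with memory, when the receiver can return unlimited quantum feedback after every use. Without memory, the capacity has a single-letter formula and obeys an exponential strong converse. We determine what becomes of these two facts.

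First, if the sender prepares the initial state of the memory, then every such channel has a sharp threshold rate. Below it the optimal error probability vanishes, and above it the success probability decays ex\-po\-nen\-tial\-ly. No forgetfulness or ergodicity is assumed. The same threshold applies to an adversarial initial memory under a regeneration condition, which every channel with a positive definite Choi operator satisfies.

Second, no algorithm approximates this capacity to within any fixed number of bits, even for channels whose memory is erased after every second use. The same construction shows that the exponent for discriminating a channel from all replacer channels, which equals the capacity in the memoryless case, can exceed it by an arbitrary amount.

The strong converse rests on treating the square root of the guessing probability as a norm on state vectors. The uncomputability theorem uses $\mathrm{MIP}^*=\mathrm{RE}$, together with a way of enforcing the rules of a nonlocal game in the presence of feedback.
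\end{abstract}

\section{Introduction}

Noiseless quantum feedback is a very generous form of assistance for a communication channel. It allows a sender, Alice, and a receiver, Bob, to share any entangled state, and it allows each channel input to depend coherently on all earlier outputs. For a memoryless channel $\N$ the resulting theory is nevertheless simple. Bowen \cite{Bowen} proved that the capacity is the channel mutual information
\begin{equation}\label{eq:IN}
I(\N)=\max_{\psi_{RA}}\min_{\sigma_B}D\big(\N(\psi_{RA})\,\|\,\psi_R\otimes\sigma_B\big),
\end{equation}
just as with entanglement alone \cite{BSST}. A strong converse follows from the quantum reverse Shannon theorem \cite{BDHSW}. Cooney, Mosonyi and Wilde \cite{CMW} explained these facts through hypothesis testing. They viewed a feedback code as an adaptive strategy for discriminating $\N$ from a replacer channel, whose output ignores its input. They showed that the Stein exponent against all replacers is $I(\N)$, and they bounded the success probability above capacity. Li and Yao \cite{LY} proved that the exponent in this bound is exact.

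Feedback can raise the entanglement-assisted capacity only if the channel has memory. For classical channels, feedback in the presence of memory is the subject of the theory of directed information \cite{Massey,TM,PWG}. If the memory is erased at regular intervals, the classical feedback capacity is the value of a finite convex program \cite{Kramer}. For quantum channels, Kretschmann and Werner \cite{KW} gave the general model of memory and proved coding theorems without feedback for forgetful channels; see \cite{CGLM} for a review. B\"auml, Winter and Yang \cite{BWY} used memory and classical feedback to show that every entangled state is useful for communication. To our knowledge, neither a coding theorem nor a strong converse has been established for general quantum channels with memory and quantum feedback.

The known methods do not reach this setting. A classical strong converse can be obtained by conditioning on past outputs and applying a martingale inequality. A quantum receiver has no such record, and he may have to give back the very systems that carry his information. The recent strong converses for unassisted capacities \cite{CT} and for channel discrimination \cite{GJL,WY,SS} concern memoryless channels. Grouping the uses into blocks does not help, because feedback also acts inside each block. Finally, as we show below, comparison with replacer channels gives the wrong rate.

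In Section~\ref{sec:sc} we prove a coding theorem with an exponential strong converse for every finite-dimensional channel with memory, under the convention that Alice prepares the initial memory. This is one of the conventions of \cite{KW}, and it corresponds to Gallager's upper capacity \cite{Gallager}. We then remove the convention for a class of channels that contains an open dense set. The plan of amplifying a bound below one into exponential decay at larger rates is borrowed from the work on memoryless channel discrimination \cite{GJL,WY}. We apply it to the state vector of the running protocol, so that no tensor power is needed.

In Section~\ref{sec:unc} we show that this capacity is uncomputable, already for channels that erase their memory after every second use. Elkouss and P\'erez-Garc\'ia \cite{EPG} proved uncomputability for classical finite-state channels, but their mechanism needs a memory that persists for arbitrarily long times. Here all the difficulty comes from the feedback. Without feedback, a pair of uses is one memoryless channel, whose entanglement-assisted capacity is given by \eqref{eq:IN}. Nonlocal games were built into channels with two senders in \cite{QS,LALS}, and we take from there the idea of rewarding a player for choosing her own question at random. In our setting the players are the sender and the receiver, and the receiver's answer has to pass through the sender's hands. We protect it by a test in the spirit of certified deletion \cite{BI}.

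\section{Summary of results}

\subsection{The strong converse theorem for channels with memory}

All systems are finite-dimensional, and logarithms are to base two. A \emph{channel with memory} is a completely positive trace-preserving map $\N:SA\to SB$. Here $A$ is the input, $B$ is the output, and the memory $S$ is passed from each use to the next.

An \emph{$n$-round code} begins with an arbitrary state shared by Alice and Bob. Bob's register is called $R$. Given a uniformly distributed message $m$, Alice applies to her share a channel, depending on $m$, whose outputs are the initial memory $S$ and a private register $A'$. Each round then has three steps.
\begin{enumerate}
\item Bob applies a channel $R\to RF$ and sends $F$ to Alice.
\item Alice applies a channel $A'F\to A'A$, which may depend on $m$.
\item The map $\N$ acts on $SA$, and its output $B$ is added to $R$.
\end{enumerate}
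The local channels may change from round to round, and there is no bound on the dimensions of $A'$, $R$ and $F$. At the end the memory is discarded, and Bob measures $R$ to guess $m$.

Let $p^*(n,r)$ be the supremum of the success probability over $n$-round codes with at least $2^{nr}$ messages. Let $\chi_n(\N)$ be the supremum, over all $n$-round codes, of the mutual information $I(M;R)$ between the message and Bob's register just before his final measurement.

\begin{theorem}\label{thm:sc}
Let $\N$ be any finite-dimensional channel with memory, and let Alice prepare the initial memory. Then the limit
\begin{equation}\label{eq:C}
C(\N)\equiv\lim_{n\to\infty}\frac1n\chi_n(\N)
\end{equation}
exists, and the following statements hold.
\begin{enumerate}
\item If $0<r<C(\N)$, then $p^*(n,r)\to1$.
\item If $r>C(\N)$, then there is $\gamma>0$ such that $p^*(n,r)\le2^{-\gamma n}$ for all large $n$.
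\end{enumerate}
\end{theorem}

Some assumption on the initial memory is necessary. Suppose that $S$ stores forever a bit that selects one of two memoryless channels with different capacities. If the bit is random, the strong converse fails; see \cite{DM} for a related example. The next result gives a condition under which the initial memory does not matter.

\begin{theorem}\label{thm:init}
Let $\N$ be a finite-dimensional channel with memory. Suppose that there are states $\alpha_A$ and $\omega_S$, a channel $\mathcal M:SA\to B$ and $\ep>0$ such that
\begin{enumerate}
\item the iterates of the map $\Tr_B\N(\,\cdot\otimes\alpha_A)$ take every state of $S$ to $\omega_S$ in the limit, and
\item the map $\N(\cdot)-\ep\,\omega_S\otimes\mathcal M(\cdot)$ is completely positive.
\end{enumerate}
Then every rate below $C(\N)$ is achievable without knowledge or control of the initial memory, with an error probability that vanishes uniformly over its state. Both conditions hold whenever the Choi operator of $\N$ is positive definite.
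\end{theorem}

The converse in Theorem~\ref{thm:sc} also covers this setting, since Alice could have prepared any fixed initial state herself.

\subsection{Uncomputability of the capacity}

A \emph{two-step channel} applies two maps $\N_1:A\to S'B$ and $\N_2:S'A\to B$ alternately, so nothing is carried from one pair of uses to the next. It fits the model above with a memory consisting of $S'$ and a clock bit. Each use measures the clock, includes its value in the output, and flips it.

\begin{theorem}\label{thm:unc}
There is an algorithm that, given a Turing machine and an integer $q\ge2$, outputs a positive integer $L$ and a two-step channel $\N$ with a rational Choi operator, such that
\begin{align}
2C(\N)&\ge\log L+q&&\text{if the machine halts,}\\
2C(\N)&\le\log L+1&&\text{if it does not.}
\end{align}
The lower bound requires no control of the initial memory. In particular, there is no constant $\Delta$ for which an algorithm can approximate $C(\N)$ to within $\Delta$ bits on all two-step channels with rational Choi operators.
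\end{theorem}

There is not even a computable sequence of upper bounds that converges to the capacity for all such channels. It would make non-halting recursively enumerable.

\subsection{Connection to discrimination from replacer channels}

An adaptive discrimination strategy \cite{CMW} is run by a single party, who chooses the inputs and receives the outputs. The null hypothesis is the channel. The alternative is that the inputs are discarded and the outputs are the parts of an arbitrary fixed state. For a memoryless channel, the Stein exponent of this problem equals the feedback capacity \cite{CMW}. One step of memory is enough to break this equality.

\begin{theorem}\label{thm:repl}
For every $\Delta>0$ there is a two-step channel $\N$, started with $\N_1$, with the following property. For every even $n$, some adaptive strategy with $n$ uses has Type~I error zero, and Type~II error at most $2^{-n(C(\N)+\Delta)}$ against every replacer.
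\end{theorem}

\section{The guessing norm}\label{sec:norm}

We write $|B|$ for the dimension of $B$, $\pi$ for a maximally mixed state, $X_+$ for the positive part of a Hermitian operator, and $\xi_R$ for the marginal of $\pr\xi$ on $R$. For positive operators, normalized or not, $D(X\|Y)\equiv\Tr X(\log X-\log Y)$. This function is homogeneous and jointly subadditive. We put
\begin{equation}
r_0\equiv2\log|B|.
\end{equation}

We dilate $\N$ and all local channels to isometries. Each party keeps the environments of his or her own operations, and the environments of $\N$ accumulate in a register $E$. The state of a protocol is then a finite family $\phi=(\phi_m)_m$ of vectors on $RSA'E$. These families form a Hilbert space, with $\|\phi\|^2=\sum_m\|\phi_m\|^2$. Distances always refer to this norm. A \emph{$k$-round protocol} is the isometry $U=\bigoplus_mU_m$ describing $k$ consecutive rounds, on arbitrary registers $R,A',E$ and with an arbitrary message set.

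We define a second norm by
\begin{equation}\label{eq:gn}
\gn\phi^2\equiv\max_{\{\Lambda_m\}}\sum_m\langle\phi_m|\Lambda_m|\phi_m\rangle
=\min\{\Tr\sigma:\ \sigma\ge\phi_{m,R}\text{ for all }m\},
\end{equation}
where the maximum is over POVMs on $R$. The equality is the semidefinite duality between guessing probability and min-entropy \cite{KRS}. The triangle inequality holds because $\gn\cdot$ is a maximum of seminorms. Clearly $\gn\phi\le\|\phi\|$. For $t\in\mathbb R$ let
\begin{equation}
\C_t\equiv\{\phi:\gn\phi^2\le2^{-t}\}.
\end{equation}
This is a closed convex set containing $0$. We call $\phi$ a \emph{$t$-atom} if $\phi\in\C_t$ and $\|\phi\|\le1$. A code with $L$ messages starts from a $(\log L)$-atom, because Bob's initial state does not depend on the message.

\begin{lemma}\label{lem:trivial}
A $k$-round protocol maps every $t$-atom to a $(t-kr_0)$-atom.
\end{lemma}

\begin{proof}
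The guessing norm is unchanged by an isometry on $R$ that does not depend on $m$, and by arbitrary isometries on the other systems. It cannot increase when Bob gives away $F$. When he receives $B$, its square grows by a factor of at most $|B|^2$, by \eqref{eq:gn} and the inequality $X_{RB}\le|B|\,X_R\otimes I_B$ for $X_{RB}\ge0$.
\end{proof}

The central quantity in our proof is
\begin{equation}\label{eq:dk}
d_k(r)\equiv\sup\big\{\dist(U\phi,\C_{t-kr}):\ U\text{ a $k$-round protocol},\ t\in\mathbb R,\ \phi\text{ a $t$-atom}\big\}.
\end{equation}
It is the amount of smoothing needed to say that $k$ rounds lower the min-entropy of the message by at most $kr$, whatever the state before them. It lies in $[0,1]$ and is non-increasing in $r$. By Lemma~\ref{lem:trivial}, $d_k(r_0)=0$. Taking a single message and $t=0$ shows that $d_k(r)\to1$ for $r<0$.

We use four standard facts.
\begin{itemize}
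\item[(F1)] \emph{Uhlmann's theorem and the Powers--St{\o}rmer inequality.} If $\xi$ purifies $X\ge0$, and $Y\ge0$, then after enlarging the purifying system there is a purification $\zeta$ of $Y$ with $\|\xi-\zeta\|^2\le\|X-Y\|_1$.
\item[(F2)] \emph{Leftover hashing} \cite{Renner}. If $\phi$ is a $t$-atom and $f$ is a uniformly random function from the messages to a set of size $K$, then
\[
\mathbb E\sum_j\Big\|\sum_{m:f(m)=j}\phi_{m,R}-\frac1K\sum_m\phi_{m,R}\Big\|_1\le\sqrt{K2^{-t}}.
\]
\item[(F3)] \emph{The Hayashi--Nagaoka inequality} \cite{HN}. For any finite family $0\le T_m\le I$ there is a POVM with $I-\Lambda_m\le2(I-T_m)+4\sum_{m'\ne m}T_{m'}$.
\item[(F4)] \emph{The Datta--Renner lemma} \cite{DR}. For $\rho,\sigma\ge0$ there is a contraction $K$ with $K\rho K^*\le\sigma$ and $\operatorname{Re}\Tr K\rho\ge\Tr\rho-\Tr(\rho-\sigma)_+$. The proof of this form is recalled in Appendix~\ref{app}.
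\end{itemize}

\section{The strong converse theorem for channels with memory}\label{sec:sc}

We show that $d_k(r)$ jumps from one to zero at a single rate, and that this rate is achievable.

\subsection{From a bound below one to exponential decay}

\begin{lemma}\label{lem:iterate}
Let $r_1\le r_2\le r_3$ with $r_3\ge r_0$, and let $a,\ep\in(0,1]$. Suppose that there are infinitely many $k$ for which both $d_k(r_1)\le a$ and $d_k(r_2)\le\ep$. Suppose also that, for some $s\in\mathbb R$ and $\lambda>0$,
\begin{equation}\label{eq:Theta}
\Theta\equiv2^{\lambda(r_1-s)}+(a+\ep)\,2^{\lambda(r_2-s)}+\ep\,2^{\lambda(r_3-s)}<1.
\end{equation}
Then $d_n(s')$ decays exponentially in $n$ for every $s'>s$.
\end{lemma}

\begin{proof}
Put $c\equiv2\log(2/\ep)$. Fix $k$ as in the hypothesis, so large that $u\equiv\lambda/k\le\frac12$ and $\theta\equiv2^{uc}\Theta<1$. Define
\[
(w_1,w_2,w_3)\equiv(1,\,a+\ep,\,\ep),\qquad s_j\equiv kr_j+c.
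\]
Then $\sum_jw_j2^{u(s_j-ks)}=\theta$.

Let $\psi$ be the image of a $t$-atom under a $k$-round protocol. For $j=1,2$, let $\psi^{(j)}$ be the point of $\C_{t-kr_j}$ nearest to $\psi$, and write
\begin{equation}
\psi=\psi^{(1)}+\big(\psi^{(2)}-\psi^{(1)}\big)+\big(\psi-\psi^{(2)}\big).
\end{equation}
Projection onto a closed convex set containing $0$ does not increase the norm. Hence the three terms have norms at most $w_1$, $w_2$ and $w_3$. By the triangle inequality and Lemma~\ref{lem:trivial}, the $j$th term has guessing norm at most $2\cdot2^{-(t-kr_j)/2}$. Since $w_j\ge\ep$, it follows that
\begin{equation}\label{eq:split}
\psi=\sum_{j=1}^3w_j\phi^{(j)},\qquad\phi^{(j)}\text{ a $(t-s_j)$-atom}.
\end{equation}

Now let $U$ be a protocol with $lk$ rounds, and let $\phi$ be a $t$-atom. The supremum in \eqref{eq:dk} is over all atoms. So we may apply \eqref{eq:split} after the first $k$ rounds, then to each resulting atom after the next $k$ rounds, and so on. By linearity,
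\begin{equation}
U\phi=\sum_{\mathbf j\in\{1,2,3\}^l}w_{\mathbf j}\,\phi^{(\mathbf j)},\qquad
w_{\mathbf j}\equiv\prod_iw_{j_i},\quad s_{\mathbf j}\equiv\sum_is_{j_i},
\end{equation}
where $\phi^{(\mathbf j)}$ is a $(t-s_{\mathbf j})$-atom. The sum of the terms with $s_{\mathbf j}>lks$ has norm at most
\[
\sum_{\mathbf j}w_{\mathbf j}2^{u(s_{\mathbf j}-lks)}=\theta^l.
\]
Since $u\le\frac12$, the sum of the other terms has guessing norm at most
\[
2^{-(t-lks)/2}\sum_{\mathbf j:\,s_{\mathbf j}\le lks}w_{\mathbf j}2^{(s_{\mathbf j}-lks)/2}\le2^{-(t-lks)/2}\,\theta^l,
\]
so it lies in $\C_{t-lks}$. Thus $d_{lk}(s)\le\theta^l$.

For general $n$, put $l=\lfloor n/k\rfloor$ and treat the first $n-lk$ rounds by Lemma~\ref{lem:trivial}. This gives $d_n(s')\le\theta^l$ as soon as $ns'\ge lks+kr_0$, which holds for all large $n$.
\end{proof}

\begin{proposition}\label{prop:amp}
If $\liminf_kd_k(r)<1$, then $d_n(r')$ decays exponentially in $n$ for every $r'>r$.
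\end{proposition}

\begin{proof}
Let $v\equiv\inf\{s:d_k(s)\to0\}$, so that $0\le v\le r_0$. We first show that $v\le r$. Suppose instead that $v>r$. Choose $a\in(0,1)$ with $d_k(r)\le a$ for infinitely many $k$. Then choose $\lambda>0$ with
\begin{equation}\label{eq:lambda}
2^{\lambda(r-v)}+a<1.
\end{equation}
For $\delta\in(0,1)$ take $r_1=r$, $r_2=v+\delta$, $r_3=r_0+1$ and $s=v-\delta$. As $\delta,\ep\to0$, the quantity $\Theta$ tends to the left side of \eqref{eq:lambda}. Fix $\delta,\ep>0$ with $\Theta<1$. By the definition of $v$, we have $d_k(r_2)\le\ep$ for all large $k$. Lemma~\ref{lem:iterate} now gives $d_n(v-\delta/2)\to0$, which contradicts the definition of $v$.

Given $r'>r\ge v$, choose $r<r_1=r_2<s<r'$ and $r_3=\max\{r_0,r_2\}$, and take $\lambda=1$ and $a=\ep$. For small $\ep$ we have $\Theta<1$, and $d_k(r_1)\le\ep$ for all large $k$. A second application of Lemma~\ref{lem:iterate} completes the proof.
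\end{proof}

\subsection{From atoms to codes}

An atom need not arise in any code, and it may give Bob an arbitrarily large amount of information about $m$. The next lemma shows that this information can be neutralized by hashing. Prior entanglement is essential here.

\begin{lemma}\label{lem:code}
Let $\phi$ be a $t$-atom and $U$ a $k$-round protocol, and suppose that $d\equiv\dist(U\phi,\C_s)>0$. Then for every positive integer $L$ there is a $k$-round code with $L$ messages and error probability at most
\begin{equation}\label{eq:codeerr}
\frac2{d^2}\Big(4\sqrt{1-d^2}+\sqrt{2L\,2^{s-t}}\Big).
\end{equation}
If every $\phi_m$ contains, as a tensor factor, the same purification of a state $\omega_S$ by a part of $E$, then the code can be taken to start with the memory in the state $\omega_S$, uncorrelated with Alice and Bob.
\end{lemma}

\begin{proof}
Let $\psi=U\phi$ and $p=\|\phi\|^2$. Since $0\in\C_s$, we have $p\ge d^2$. Since $\gn\psi\le1$ and $\psi\notin\C_s$, we have $s>0$. Put $\rho_m=\psi_{m,R}$ and $\sigma=2^{-s}\sum_m\rho_m$. Let $T_m$ be the support projection of $(\rho_m-\sigma)_+$, and define
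\[
e\equiv\sum_m\big[\Tr\rho_m-\Tr(\rho_m-\sigma)_+\big]=\sum_m\big[\Tr\rho_m(I-T_m)+\Tr\sigma T_m\big]\in[0,1].
\]
Take contractions $K_m$ from (F4) and let $\psi'=(K_m\psi_m)_m$. Then $\|\psi'\|\le1$ and $\operatorname{Re}\langle\psi,\psi'\rangle\ge e$. Also $\psi'\in\C_s$, by \eqref{eq:gn}. Therefore
\begin{equation}\label{eq:e}
d^2\le\|\psi-e\psi'\|^2\le1-e^2.
\end{equation}

Let $G$ be a register of dimension $\lceil2^s\rceil\le2^{s+1}$. Let $g$ and $h$ be independent uniformly random functions from the messages to $\{1,\dots,|G|\}$ and $\{1,\dots,L\}$. Apply (F3) separately within each fibre of $g$. This gives a measurement for decoding $m$ from $R$ and $g(m)$. Its error $e_1\equiv\sum_m\Tr\rho_m(I-\Lambda_m)$ satisfies
\[
\mathbb E\,e_1\le2\sum_m\Tr\rho_m(I-T_m)+\frac4{|G|}\sum_{m,m'}\Tr\rho_mT_{m'}\le4e.
\]
Let $e_2$ be the sum of trace norms in (F2), for the initial atom $\phi$ and $f=(g,h)$. By (F2) and \eqref{eq:e}, we can fix $g$ and $h$ with
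\[
e_1+e_2\le4\sqrt{1-d^2}+\sqrt{2L\,2^{s-t}}.
\]

For $j\in\{1,\dots,L\}$ define
\[
\xi_j\equiv\sqrt{L/p}\sum_{m:\,h(m)=j}\ket{g(m)}_G\otimes\ket m\otimes\phi_m .
\]
Let $\tau\equiv\pi_G\otimes p^{-1}\sum_m\phi_{m,R}$, which is a state on $GR$. Then $L^{-1}\sum_j\|\xi_{j,GR}-\tau\|_1=e_2/p$. By (F1), there are purifications $\zeta_j$ of $\tau$ with $L^{-1}\sum_j\|\xi_j-\zeta_j\|^2\le e_2/p$.

The code works as follows. The parties share a purification of $\tau$, and Bob holds $GR$. To send $j$, Alice turns it into $\zeta_j$ by a local isometry, and she loads the part $S$ into the memory. They run $U$, with Alice's operations controlled on her register $\ket m$. Bob then reads $G$, decodes $m$, and outputs $h(m)$.

The error probability for message $j$ is $\langle\zeta_j|O_j|\zeta_j\rangle$ for an operator $0\le O_j\le I$. By construction, $L^{-1}\sum_j\langle\xi_j|O_j|\xi_j\rangle\le e_1/p$. Since
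\[
\langle\zeta_j|O_j|\zeta_j\rangle\le2\langle\xi_j|O_j|\xi_j\rangle+2\|\xi_j-\zeta_j\|^2,
\]
the average error is at most $2(e_1+e_2)/p$. This proves \eqref{eq:codeerr}. For the last assertion, remove the common tensor factor before applying (F1), and restore it afterwards.
\end{proof}

\subsection{The capacity}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Let $C\equiv\inf\{r:\liminf_kd_k(r)<1\}$, which lies in $[0,r_0]$.

Suppose that $0<r<r'<C$. Then $d_n(r')\to1$. Apply Lemma~\ref{lem:code} to near-optimizers in \eqref{eq:dk}, with $t-s=nr'$ and $L=\lceil2^{nr}\rceil$. This gives $p^*(n,r)\to1$.

Suppose next that $C<r'<r$. By Proposition~\ref{prop:amp}, $d_n(r')$ decays exponentially. A code with $L$ messages starts from a $(\log L)$-atom, so its final vector can be written as
\begin{equation}\label{eq:final}
\psi=\psi'+\psi'',\qquad\gn{\psi'}^2\le2^{nr'}/L,\qquad\|\psi''\|\le d_n(r').
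\end{equation}
The success probability is at most $\gn\psi^2$. Hence
\begin{equation}
p^*(n,r)\le\big(2^{-n(r-r')/2}+d_n(r')\big)^2,
\end{equation}
which is the exponential strong converse.

It remains to identify $C$ with the limit \eqref{eq:C}. Achievability and Fano's inequality give $\liminf_n\chi_n/n\ge C$. For the reverse bound, take $r'>C$ and any code, and put $r''=\max\{r',r_0\}$. Let $\rho,\rho',\rho''$ be the classical-quantum operators on $MR$ defined by the three vectors in \eqref{eq:final}. Then $\rho\le2(\rho'+\rho'')$. By Lemma~\ref{lem:trivial}, $\gn{\psi''}^2\le4\cdot2^{nr''}/L$. With $\eta\equiv2^{n(r'-r'')-2}$, formula \eqref{eq:gn} therefore gives a state $\sigma_R$ such that
\[
\rho'+\eta\rho''\le2^{nr'+1}\,\pi_M\otimes\sigma_R.
\]
By operator monotonicity of the logarithm, $O\equiv\log(\rho'+\rho'')-\log(\rho'+\eta\rho'')$ is positive on the common support of these two operators, and
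\[
I(M;R)\le D(\rho\|\pi_M\otimes\sigma_R)\le nr'+1+D(\rho\|\rho'+\rho'')+\Tr\rho O\le nr'+2+\Tr\rho O.
\]
Joint subadditivity gives
\[
\Tr\rho O\le2D(\rho'+\rho''\|\rho'+\eta\rho'')\le2D(\rho''\|\eta\rho'')\le2d_n(r')^2\log(1/\eta).
\]
The right side tends to zero and does not depend on the code. Thus $\limsup_n\chi_n/n\le r'$ for every $r'>C$.
\end{proof}

\begin{remark}
The proof never adds feedback to a protocol. So Theorem~\ref{thm:sc} also holds for entanglement-assisted codes without feedback, with $\chi_n$ and $p^*$ restricted to such codes. If the memory is erased after every block of a fixed length, the proof applies with blocks in place of rounds, and there is no initial memory to prepare.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Let $0<r<r'<C(\N)$. Take $n$-round codes with at least $2^{nr'}$ messages and error probabilities $\eta_n\to0$. Replace the first use of $\N$ by $\omega_S\otimes\mathcal M$. By the second hypothesis, the error probability is then at most $\eta_n/\ep$.

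After this modified round, the state is an $(nr'-r_0)$-atom that contains a fixed purification of $\omega_S$ as a tensor factor. The other $n-1$ rounds take it to a vector $\psi$ with $\gn\psi^2\ge1-\eta_n/\ep$. For $s=\sqrt n$ we obtain
\[
\dist(\psi,\C_s)\ge\gn\psi-2^{-s/2}\longrightarrow1.
\]
Lemma~\ref{lem:code} gives codes with $\lceil2^{nr}\rceil$ messages and vanishing error that start from an uncorrelated memory in the state $\omega_S$. Precede them by $\lceil\sqrt n\rceil$ uses in which Alice sends $\alpha_A$ and Bob discards the output. By the first hypothesis, the memory then approaches $\omega_S$, and the convergence is uniform because $S$ is finite-dimensional. The additional uses do not affect the asymptotic rate.

Finally, suppose that the Choi operator is positive definite. Then $\N$ dominates a positive multiple of every channel, in the completely positive order. For any $\alpha_A$, the map in the first hypothesis thus contains a replacer as a convex component. It is a strict contraction on states, so its iterates converge to a fixed point $\omega_S$. The second hypothesis holds for every $\mathcal M$ with $\ep$ small enough.
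\end{proof}

\section{Uncomputability for two-step channels}\label{sec:unc}

\subsection{A channel that referees a nonlocal game}

A game $\mathcal G$ has a rational distribution $\mu$ on finitely many pairs of questions $(x,y)$, finite sets of answers $a$ and $b$, and a set of winning tuples $(x,y,a,b)$. Its value $\val^*(\mathcal G)$ is the supremum of the winning probability over finite-dimensional entangled strategies. We label the second player's answers by $b\in\{1,\dots,\beta\}$.

We assume that $x$ is uniform on its set $\sX$. This can be arranged by splitting each question into equally likely copies. The value does not change, because the index of the copy is only private randomness for the first player.

Given an integer $q\ge1$, put
\begin{equation}\label{eq:params}
\gamma\equiv(8q\beta^2)^{-2},\qquad N\equiv4\big(|\sX|+q+2\beta/\gamma\big).
\end{equation}
For each $b$, let $K_b$, $K_b'$ and $K_b''$ be registers of $Nq$ qubits, which we call keys. We write $K=K_1\cdots K_\beta$, and likewise $K'$ and $K''$. Let $\Phi$ denote the projection onto the standard maximally entangled vector of two keys. The two-step channel $\N_{\mathcal G,q}$ acts as follows.

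\smallskip\noindent
\emph{First use.} The channel measures its input to obtain $(x,a)$, and samples $y$ from $\mu(\cdot|x)$. It prepares $\Phi_{K_bK_b'}$ for every $b$. It outputs $y$ and $K'$, and it stores $(x,y,a)$ and $K$.

\smallskip\noindent
\emph{Second use.} The input consists of $K''$ and a register that is measured to obtain $(b,z)$, where $z\in\{0,1\}^q$. The channel measures the projection
\[
\Phi_{\ne b}\equiv\bigotimes_{b'\ne b}\Phi_{K_{b'}K''_{b'}}.
\]
If this test passes and $(x,y,a,b)$ is winning, the channel sets $V=b$ and measures $K_b$ in the computational basis. The result is a string $\kappa=(\kappa_1,\dots,\kappa_N)$ of $q$-bit words. Otherwise it sets $V=\perp$ and draws $\kappa$ uniformly at random. It then draws $J\in\{1,\dots,N\}$ uniformly, outputs
\[
(x,\ J,\ W),\qquad W\equiv z\oplus\kappa_J,
\]
and discards everything else.

\smallskip
The Choi operator of this channel is rational and can be computed from $\mathcal G$ and $q$.

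The design has two purposes. The output $x$ is worth $\log|\sX|$ bits only if Bob did not know $x$ beforehand, so it rewards his ignorance of Alice's question. The word $z$ gets through only if Bob keeps the key $b$ and returns all the other keys. So he chooses $b$ when he sends his feedback, and Alice cannot profitably change it, even though she may learn $y$.

\begin{proposition}\label{prop:game}
Let $\N=\N_{\mathcal G,q}$.
\begin{enumerate}
\item If $\val^*(\mathcal G)=1$, then $2C(\N)\ge\log|\sX|+q$, and no control of the initial memory is needed.
\item If $\val^*(\mathcal G)\le2^{-9q-3}$, then $2C(\N)\le\log|\sX|+1$.
\end{enumerate}
\end{proposition}

We need two lemmas, which are proved in Appendix~\ref{app}. The first converts knowledge of a key into a test that an independent key rarely passes.

\begin{lemma}\label{lem:list}
Let $\rho=\sum_\kappa\pr\kappa\otimes\rho_\kappa$ be positive with trace at most one, where $\kappa\in\{0,1\}^\nu$. Let $0<\gamma<1$. There is $T=\sum_\kappa\pr\kappa\otimes T_\kappa$ with $0\le T\le I$ and $2^{-\nu}\sum_\kappa T_\kappa\le\gamma I$, such that
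\[
D\Big(\rho\,\Big\|\,\pi\otimes\sum_\kappa\rho_\kappa\Big)\le\nu\Tr\rho T+1/\gamma.
\]
\end{lemma}

The second says that a little information about $x$ does not help much in a game of small value.

\begin{lemma}\label{lem:leak}
Let classical variables $(x,a)$ be arbitrarily correlated with a quantum system $R$, and put $c\equiv\log|\sX|-H(X|R)\ge0$. Let $y$ be sampled from $\mu(\cdot|x)$, and let $b$ be the outcome of a measurement on $R$ that depends only on $y$. Then, for every $\lambda>0$, the tuple $(x,y,a,b)$ is winning with probability at most
\[
2^{\lambda+1}\val^*(\mathcal G)+\frac{2(c+1)}\lambda.
\]
\end{lemma}

\subsection{The capacity of the referee}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
For the first part, the parties use in each pair of rounds a fresh copy of a strategy that wins with probability at least $1-\eta$. Alice chooses $(x,z)$ and inputs $x$ with her answer $a$. Bob obtains his answer $b$ to $y$, keeps $K'_b$, and returns $b$ with the other keys. Alice inputs these, a dummy in place of key $b$, and $z$. Bob measures $K_b'$ and uses its $J$th word to decrypt $W$.

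This simulates a classical memoryless channel that transmits a uniform pair $(x,z)$ correctly with probability at least $1-\eta$. Fano's inequality and Shannon's coding theorem give the claim as $\eta\to0$. The output shows the clock, so the parties can synchronize from any initial memory.

For the second part, consider one pair of uses in an arbitrary code. The message $M$ may have any distribution. Let $R$ be Bob's register just before the first use, and let $R'$ be what he keeps when he sends the feedback between the two uses. We will show that
\begin{equation}\label{eq:goal}
\Gamma\equiv I(M;R'XJW)-I(M;R)\le\log|\sX|+1.
\end{equation}
This suffices. Indeed, give Bob the initial clock value, which costs at most one bit, and condition on it. Feedback cannot increase his information. At most two uses lie outside complete pairs, and each adds at most $r_0$ bits. Hence $\chi_n\le1+2r_0+\frac n2(\log|\sX|+1)$.

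Let $\xi$ be a purification of the global state just before the test of the keys. Let $\Pi_b$ be the projection onto the event that Alice's label is $b$ and $(x,y,a,b)$ is winning. The event $V=b$ then corresponds to the projection $P_b\equiv\Pi_b\Phi_{\ne b}$.

\smallskip\noindent
\emph{Step 1: the cost of handling the keys in a message-dependent way.}
Put $\ell\equiv I(M;K|R'X)_\xi\ge0$. The systems $R'XK$ are obtained from $RX$ by a channel that does not depend on $M$: sample $y$, prepare the keys, apply Bob's operation, and discard $F$. Therefore
\begin{equation}\label{eq:s1}
I(M;R'X)=I(M;R'XK)-\ell\le I(M;RX)-\ell\le I(M;R)+H(X|R)-\ell.
\end{equation}

\noindent
\emph{Step 2: the information carried by $W$.}
The index $J$ is independent of $MR'XZV\kappa$. By strong subadditivity,
\begin{equation}\label{eq:s2}
I(M;JW|R'X)\le q-H(\kappa_J|MR'XZVJ)\le q-\frac1NH(\kappa|MR'XZV).
\end{equation}
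Since $X$ and $Z$ are classical, the chain rule gives
\begin{equation}\label{eq:s3}
H(\kappa|MR'XZV)\ge H(\kappa|R'V)-\log|\sX|-q-I(\kappa;M|R'XV).
\end{equation}
Fix $b$. The binary measurement $\{P_b,I-P_b\}$ does not change the marginal of $\xi$ on $MK_bR'X$. Conditioning on its outcome increases a conditional mutual information by at most one bit. Hence
\[
\Pr[V=b]\;I(M;K_b|R'X,V=b)\le I(M;K_b|R'X)_\xi+1\le\ell+1.
\]
When $V=b$, the string $\kappa$ comes from measuring $K_b$. When $V=\perp$, it is independent of $MR'X$. Summing over $b$, we obtain
\begin{equation}\label{eq:s4}
I(\kappa;M|R'XV)\le\beta(\ell+1).
\end{equation}

Let $\rho^b$ be the subnormalized state of $\kappa R'$ on the event $V=b$. Let $T_b$ be the operator that Lemma~\ref{lem:list} assigns to it, with $\nu=Nq$. We regard $T_b$ as acting on $K_bR'$, and we put
\[
\delta_b\equiv\Tr\rho^bT_b=\|T_b^{1/2}\Phi_{\ne b}\Pi_b\,\xi\|^2.
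\]
The lemma gives
\begin{equation}\label{eq:s5}
Nq-H(\kappa|R'V)=\sum_bD(\rho^b\|\pi\otimes\rho^b_{R'})\le Nq\sum_b\delta_b+\beta/\gamma.
\end{equation}
We now combine \eqref{eq:s1}--\eqref{eq:s5}. The coefficient of $\ell$ is $\beta/N-1\le0$, so that term can be dropped. By \eqref{eq:params},
\begin{equation}\label{eq:s6}
\Gamma\le H(X|R)+q\sum_b\delta_b+\frac{\log|\sX|+q+\beta+\beta/\gamma}N\le H(X|R)+q\sum_b\delta_b+\frac14.
\end{equation}

\noindent
\emph{Step 3: extracting Bob's answer.}
On $KR'$, define the operators
\[
O_b\equiv(I-T_b)^{1/2},\qquad L_b\equiv T_b^{1/2}O_{b-1}\cdots O_1.
\]
They satisfy $\sum_bL_b^*L_b\le I$. Consider a player who receives $R$ and $y$. He prepares the key pairs $KK'$ himself and applies Bob's operation. He then measures $KR'$ with the operators $L_b^*L_b$, completed to a POVM, and announces the outcome. This is a measurement on $R$ that depends only on $y$.

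Alice's operations between the two uses do not affect the joint state of $(x,y,a)$ and $KR'$. So this player's winning probability $w$ can be evaluated on $\xi$. Counting only the cases in which his answer also agrees with Alice's label, we get
\begin{equation}\label{eq:w}
w\ge\sum_b\|L_b\Pi_b\,\xi\|^2.
\end{equation}

Let $b'\ne b$. On the range of $\Phi_{\ne b}$, the key $K_{b'}$ is maximally mixed and independent of $R'$. The constraint in Lemma~\ref{lem:list} therefore gives $\Phi_{\ne b}T_{b'}\Phi_{\ne b}\le\gamma I$. Since $(I-O_{b'})^2\le T_{b'}$, it follows that $\|\Phi_{\ne b}(I-O_{b'})\|\le\sqrt\gamma$. By telescoping,
\[
\|\Phi_{\ne b}\,O_{b-1}\cdots O_1-\Phi_{\ne b}\|\le\beta\sqrt\gamma.
\]
The projection $\Phi_{\ne b}$ commutes with $T_b$, so
\[
\|L_b\Pi_b\,\xi\|\ge\|\Phi_{\ne b}L_b\Pi_b\,\xi\|\ge\sqrt{\delta_b}-\beta\sqrt\gamma.
\]
As $\delta_b\le1$, this and \eqref{eq:w} yield
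\begin{equation}\label{eq:s7}
\sum_b\delta_b\le w+2\beta^2\sqrt\gamma=w+\frac1{4q}.
\end{equation}

\noindent
\emph{Step 4: the value of the game.}
Put $c=\log|\sX|-H(X|R)\ge0$. Lemma~\ref{lem:leak} with $\lambda=8q$ gives
\[
qw\le q\,2^{8q+1}2^{-9q-3}+\frac{c+1}4\le\frac12+\frac c4.
\]
Together with \eqref{eq:s6} and \eqref{eq:s7}, this gives $\Gamma\le\log|\sX|+1-3c/4$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
By $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, one can compute from a Turing machine a game whose value is $1$ if the machine halts, and at most $1/2$ otherwise. By Yuen's parallel repetition theorem \cite{Yuen}, the $k$-fold repetition of a game of value at most $1/2$ has value $O(s\,k^{-1/4}\log k)$. Here $s$ is the length of the answers, and the implied constant is universal. Repetition preserves the value $1$.

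We can therefore compute a game $\mathcal G$ whose value is $1$ in the first case and at most $2^{-9q-3}$ in the second. Proposition~\ref{prop:game} gives the two bounds, with $L=|\sX|$. If $q>4\Delta+1$, an approximation of $C(\N_{\mathcal G,q})$ to within $\Delta$ would decide whether the machine halts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repl}]
Take an integer $q\ge2\Delta+1$, and let $\mathcal G$ be the $k$-fold repetition of the CHSH game. Its value is $\cos^{2k}(\pi/8)$ \cite{CSUU}, which is at most $2^{-9q-3}$ for large $k$. By Proposition~\ref{prop:game}, the channel $\N=\N_{\mathcal G,q}$ has $2C(\N)\le\log|\sX|+1$.

In each pair of uses, the discriminator draws $(x,z)$ uniformly. She answers $a=0$ and $b=x\wedge y$, which always wins. She returns the other keys and decrypts $W$ with key $b$. She accepts if she recovers $(x,z)$ from the output in every pair. Under $\N$ she always accepts.

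Under a replacer, the reported values of $x$ are independent of those she drew. The words $z$ are independent of everything else, because they enter only the discarded inputs. So she accepts with probability at most
\[
\big(|\sX|\,2^q\big)^{-n/2}\le2^{-n(C(\N)+\Delta)}.\qedhere
\]
\end{proof}

\section{Conclusion}

For memoryless channels with quantum feedback, a single comparison with replacer channels gives both the capacity formula and the strong converse \cite{CMW}. With memory the two come apart. The exponential strong converse holds for every finite-dimensional channel whose initial memory is prepared by the sender, and for an uncontrolled initial memory under the conditions of Theorem~\ref{thm:init}. Yet the capacity cannot be computed even for two-step channels, and the replacer exponent can be far above it.

Several questions remain. Our proof gives no explicit value for the strong converse exponent, and no second-order term. We do not know whether Theorem~\ref{thm:init} extends to all channels that are forgetful in the sense of \cite{KW}. Finally, Theorem~\ref{thm:unc} concerns additive error, and it leaves open whether the capacity of a two-step channel can be computed to within a constant factor.

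\appendix
\section{Auxiliary inequalities}\label{app}

\begin{proof}[Proof of (F4)]
Let $\Delta=(\rho-\sigma)_+$ and $K=\sigma^{1/2}(\sigma+\Delta)^{-1/2}$, with the inverse taken on the support. Then $K^*K\le I$, and $\rho\le\sigma+\Delta$ gives $K\rho K^*\le\sigma$. The operator $\bar K=(K+K^*)/2$ satisfies $\bar K\le I$. Hence
\[
\Tr\rho(I-\bar K)\le\Tr(\sigma+\Delta)(I-\bar K)=\Tr(\sigma+\Delta)-\Tr\sigma^{1/2}(\sigma+\Delta)^{1/2}\le\Tr\Delta,
\]
where the last step uses operator monotonicity of the square root.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $\delta\le1$ be the maximum of $\Tr\rho T$ under the stated constraints. This semidefinite program is strictly feasible, so duality gives $\sigma\ge0$ with
\[
\delta=\gamma\Tr\sigma+\Tr\Delta,\qquad\Delta\equiv(\rho-\pi\otimes\sigma)_+.
\]
Put $\tau=\pi\otimes\sigma+\Delta$. Then $\rho\le\tau$ and $\Tr\tau\le\delta/\gamma\le1/\gamma$.

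For a positive classical-quantum operator $Y$, let $f(Y)\equiv D(Y\|\pi\otimes\sum_\kappa Y_\kappa)$. This equals $(\nu-H)\Tr Y$, where $H\in[0,\nu]$ is the conditional entropy of $\kappa$ in the normalized state. Conditioning on one more classical bit lowers that entropy by at most one. Hence $f(\rho)+f(\tau-\rho)\le f(\tau)+\Tr\tau$. Since $f$ is non-negative and subadditive,
\[
f(\rho)\le f(\pi\otimes\sigma)+f(\Delta)+\Tr\tau\le0+\nu\delta+1/\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
Let $\rho_x$ be the subnormalized state of $R$ on the event $X=x$, and let $\rho_R=\sum_x\rho_x$. Let $0\le W_{x,a}\le I$ be the operator on $R$ that gives the winning probability for the pair $(x,a)$. For $Y\ge0$ define
\[
f_x(Y)\equiv\max\Big\{\sum_a\Tr Y_aW_{x,a}:\ Y_a\ge0,\ \sum_aY_a=Y\Big\}.
\]
This function is monotone, homogeneous and at most $\Tr Y$. The winning probability is at most $\sum_xf_x(\rho_x)$.

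Every decomposition of $Y$ arises from a measurement on a purifying system. This has two consequences. First, letting the players share a purification of $\rho_R$ shows that
\[
\frac1{|\sX|}\sum_xf_x(\rho_R)\le\val^*(\mathcal G).
\]
Second, $f_x(\zeta_R)^{1/2}$ is a maximum of seminorms in the vector $\zeta$. Purifying $Y$ and $Y'$ on orthogonal subspaces of the purifying system therefore gives $f_x(Y+Y')\le2f_x(Y)+2f_x(Y')$.

Put $\sigma=2^\lambda\rho_R/|\sX|$ and $\Delta_x=(\rho_x-\sigma)_+$. Since $\rho_x\le\sigma+\Delta_x$,
\[
\sum_xf_x(\rho_x)\le2^{\lambda+1}\val^*(\mathcal G)+2\sum_x\Tr\Delta_x.
\]
Consider the test that projects onto the support of $\sum_x\pr x\otimes\Delta_x$. It accepts $\rho_{XR}$ with probability $p\ge\sum_x\Tr\Delta_x$, and it accepts $\pi_X\otimes\rho_R$ with probability at most $2^{-\lambda}$. By data processing,
\[
c=D(\rho_{XR}\|\pi_X\otimes\rho_R)\ge p\lambda-1.
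\]
Thus $\sum_x\Tr\Delta_x\le(c+1)/\lambda$, which completes the proof.
\end{proof}

\end{document}
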